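\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\urho}{\underline{\rho}}
\newcommand{\usig}{\underline{\sigma}}

\begin{document}

\title{A Degree Law for Team Optimal Control of POMDPs with Delayed Sharing, Weak Sensors and Additive Actions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Witsenhausen's $T$-step delayed sharing pattern, each agent of a team holds its last $T$ observations privately. We determine how much of this private data is useful, and what the team optimal payoff is, when there are many agents with weak sensors. The plant is any finite partially observable Markov decision problem (POMDP) driven by the sum of the agents' actions through finitely many threshold tests. The sensors are conditionally independent given an output of the plant.

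Suppose there are $K$ identical, well-conditioned sensors of strength $\rho$, and $\rho^{-r}\ll K\ll\rho^{-r-1}$ for an integer $1\le r\le T$. We prove that the optimal payoff over all strategies converges to that of a single controller that sees the output without noise, but must use polynomials of degree $r$ in the last $T$ outputs. The limit is computed by a dynamic program that does not involve $K$. It is attained by agents that use only $r$ private observations each. For any target payoff strictly between the limits of degrees $r$ and $r-1$, the number of agents required is $\Theta(\rho^{-r})$.

These results follow from nonasymptotic bounds that allow arbitrary heterogeneous sensors. An example, solved in closed form, requires $\Theta(\rho^{-T})$ agents to approach the centralized optimum, whereas $\Theta(\rho^{-1})$ suffice with one-step delay. We also prove that, for weak Gaussian sensors with a fixed total signal-to-noise ratio, strategies affine in the private observations are asymptotically team optimal.
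\end{abstract}

\section{Introduction}
\label{sec:int}

In 1971, Witsenhausen \cite{wit} asked how the agents of a team can compress their data when observations and actions are shared after $T$ steps. He proposed that each agent keep its private data and replace the shared data by one posterior distribution. Varaiya and Walrand \cite{vw} showed that this is correct for $T=1$ and false for $T=2$. Nayyar, Mahajan and Teneketzis \cite{nmt} later obtained exact dynamic programming (DP) equations for every $T$. These minimize over one function of the private data for each agent.

Charalambous, Guvercin and Djouadi \cite{cgd} recently turned attention to the private data. They assign each agent a posterior on the state and on the private data of all other agents, and use it in DP equations for person-by-person (PbP) optimality. Their formulation covers every delay, including the absence of sharing. However, PbP optimality does not determine the team optimal payoff, and the private posterior lives on a space whose size is exponential in the number of agents.

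This paper answers the compression question, for team optimality and every delay, in a class of teams with many weakly informed agents whose actions add up. The answer depends on a single integer, determined by the number of agents and the strength of their sensors.

\subsection{The Degree Law}

\subsubsection{Main Problem (Section~\ref{sec:model})}
A finite controlled Markov chain has an output $Z_t$, which $K$ agents observe through conditionally independent sensors. The input of the chain is determined by finitely many threshold tests on the sum of the agents' actions. Weighted voting, plurality voting and quantized total force are examples. The agents may use arbitrary measurable strategies, and may signal to each other through the plant. Let $J^*$ be the team optimal payoff, where payoffs are costs to be minimized.

Sensor $k$ has a strength $\rho_k$, which is a chi-square information, and a strength $\urho_k\le\rho_k$ in its least informative direction. The two coincide when the output is binary. Put
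\[
\sigma_r=\sum_{k=1}^K\rho_k^{\,r},\qquad \usig_r=\sum_{k=1}^K\urho_k^{\,r}.
\]
For $1\le r\le T$, let $J_r$ be the optimal payoff of a single controller that sees the output exactly, and whose action is a polynomial of degree at most $r$ in the last $T$ outputs. Its coefficients may depend arbitrarily on the older outputs. Let $J_0$ be the optimal open-loop payoff.

\subsubsection{Contributions}
For horizon $n$, stage costs in $[0,1]$ and $1\le r\le T$, we prove
\begin{equation}
J_r-Cn^2\sigma_{r+1}^{1/(6r+9)}\ \le\ J^*\ \le\ J_r+Cn^2e^{-c\usig_r}.
\label{eq:main}
\end{equation}
The constants depend only on the delay, the number of output values and the threshold tests. This has the following consequences.

{\bf The team optimal payoff.} If $\usig_r\to\infty$ and $\sigma_{r+1}\to0$, then $J^*\to J_r$. The limit is given by DP equations in which neither $K$ nor the sensors appear (Theorems~\ref{thm:dp} and \ref{thm:law}).

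{\bf Compression of private data.} In this regime, each agent needs only $r$ of its $T$ private observations, at lags fixed in advance (Theorem~\ref{thm:ach}). If $r\ge2$ and $J_r<J_{r-1}$, then fewer do not suffice (Lemma~\ref{lem:seed}).

{\bf The number of agents.} For identical, well-conditioned sensors, a target payoff strictly between $J_r$ and $J_{r-1}$ requires $\Theta(\rho^{-r})$ agents (Theorem~\ref{thm:law}). All exponents $r=1,\ldots,T$ occur in one four-state plant (Section~\ref{sec:ex}). Thus each step of delay can multiply the required number of agents by a factor of order $1/\rho$.

The bounds (\ref{eq:main}) do not identify the limit at the transitions $K\rho^r\asymp1$. We settle the first transition for Gaussian sensors. There, strategies affine in the private observations are asymptotically optimal, although the plant is nonlinear (Theorem~\ref{thm:gauss}).

The exponent has a simple origin. A product of $r$ readings of one sensor has signal-to-noise ratio of order $\rho^r$, and adding actions cannot create products of unshared readings of different sensors. The main work is the lower bound in (\ref{eq:main}). It must hold for actions that have no moments, have different scales for different agents, and depend on all the raw shared data.

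\subsection{Literature Review}

Three lines of earlier work are relevant.

\subsubsection{Dynamic Programming for Delayed Sharing}
In addition to \cite{wit,vw,nmt,cgd}, the sequel \cite{cgd2} proves existence of sequential team equilibria in finite models. It also shows that separated policies lose nothing under an injectivity condition on the shared data. Mahajan and Nayyar \cite{mn} find finite-dimensional statistics when linearity is imposed on the strategies. Liu and Zhang \cite{lz} truncate the common information under an observability condition. Our DP equations use the partially evaluated prescriptions of \cite{nmt}. What is new is the identification of the class of prescriptions that survives in the limit.

\subsubsection{Large Teams and Voting}
Tsitsiklis \cite{tsi} studies detection by many sensors. Sanjari, Saldi and Y\"uksel \cite{ssy} study exchangeable teams. Bayraktar and Kara \cite{bk} study many agents that control a common hidden state through the empirical distribution of their actions. The limits obtained here arise because the sensors weaken as the team grows.

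For a single binary decision, the threshold $K\rho\gg1$ is a form of Condorcet's jury theorem \cite{bp}. The closest static result is due to Barelli, Bhattacharya and Siga \cite{bbs}. For a fixed sensor and $K\to\infty$, they characterize the decisions that voting can implement by a hyperplane condition on the signal distributions. A fixed nondegenerate sensor corresponds to the case $r=T$ below.

\subsubsection{Polynomial Threshold Functions}
The degree used here is the order of a perceptron in the sense of Minsky and Papert \cite{mp}. Our upper bound adapts the known device of evaluating a randomly chosen term of a polynomial; see, e.g., \cite{bvw}. The example uses the parity bound of Aspnes, Beigel, Furst and Rudich \cite{abfr}. Integer powers of the signal-to-noise ratio also govern the sample size in multireference alignment \cite{pwb}, through a related expansion of likelihoods. Our lower bound uses Esseen's concentration inequality \cite{ess}.

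Section~\ref{sec:model} gives the model, and Section~\ref{sec:res} gives the results. Section~\ref{sec:rel} compares them with the existing DP approaches. Section~\ref{sec:ex} solves an example. The longer proofs are in the Appendix.

\section{The Decentralized Stochastic Network}
\label{sec:model}

\subsection{Notation}
We write $x_{s,t}=(x_s,\ldots,x_t)$, which is empty if $t<s$, and $x_D=(x_s)_{s\in D}$. A superscript $(K)$ collects the variables of all agents. The horizon is $n$, the delay is $T\in\{1,\ldots,n\}$, and
\[
W_t=\{\max(1,t-T+1),\ldots,t\}
\]
is the set of times whose data are still private at time $t$. Probability measure is abbreviated to PM. The constants $C,c>0$ may change from line to line.

For PMs with densities $p,p'$, put $d_H^2=\int(\sqrt p-\sqrt{p'})^2$. The total variation distance is at most $d_H$, and $d_H^2$ is subadditive over products.

\subsection{The Model}

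(a) {\it The plant.} The state $X_t$ and the input $A_t$ take values in finite sets $\mathbb X$ and $\mathbb A$. We have $X_1\sim S_1$ and, given the past, $X_{t+1}\sim S_{t+1}(\cdot|X_t,A_t)$. The output is $Z_t=h(X_t)\in\cZ$, where $N=|\cZ|\ge2$. Outputs that are noisy or depend on the previous input are included by enlarging the state.

(b) {\it The sensors.} Agent $k$ observes $Y_t^k$ in a Borel space $\mathbb Y^k$. Given $X_t$ and the past, the observations $Y_t^1,\ldots,Y_t^K$ are independent, and $Y_t^k\sim Q^k_{Z_t}$.

(c) {\it The actuator.} Agent $k$ chooses $U_t^k\in\R^m$, and
\begin{equation}
A_t=\Phi\Big(\sum_{k=1}^KU_t^k\Big),\qquad
\Phi(v)=\phi\big(\one\{w_1\cdot v\ge b_1\},\ldots,\one\{w_q\cdot v\ge b_q\}\big).
\label{eq:act}
\end{equation}
The map $\phi$ is arbitrary, and $\mathbb A=\Phi(\R^m)$. We assume that some $w_0$ satisfies $w_i\cdot w_0>0$ for $i=1,\ldots,q$. This is only a convention for breaking ties, since it can be arranged by reversing some of the tests.

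{\it Plurality} is the case in which $\Phi(v)$ is the least index of a largest coordinate of $v$. Its tests are $v_i-v_j\ge0$ for $i<j$.

(d) {\it The information patterns.} As in \cite{wit,cgd}, a strategy $\gamma$ consists of measurable maps
\[
U_t^k=\gamma_t^k(\Delta_t,\Lambda_t^k),\qquad
\Delta_t=\big(Y^{(K)}_{1,t-T},U^{(K)}_{1,t-T}\big),\qquad
\Lambda_t^k=\big(Y^k_{W_t},U^k_{W_t\setminus\{t\}}\big).
\]
Nothing is shared if $T=n$. Substituting past actions recursively gives measurable maps $g_t^k$ such that
\begin{equation}
U_t^k=g_t^k\big(Y^{(K)}_{1,t-T},Y^k_{W_t}\big).
\label{eq:g}
\end{equation}

(e) {\it The payoff.} For a stage cost $0\le\ell\le1$,
\[
J(\gamma)=\E^\gamma\sum_{t=1}^n\ell(t,X_t,A_t),\qquad J^*=\inf_\gamma J(\gamma).
\]
Private or common randomization does not lower $J^*$, because the random variables can be fixed at favorable values. If the transition kernel, or the joint observation kernel, is changed by at most $\varepsilon$ in total variation at each step, then coupling shows that every $J(\gamma)$ changes by at most $n^2\varepsilon$.

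\begin{definition}(Strength of a Sensor)\\
\label{def:rho}
Let $\bar Q^k=N^{-1}\sum_zQ_z^k$ and $L_z^k=dQ_z^k/d\bar Q^k$, with versions such that $L_z^k\ge0$ and $\sum_zL_z^k=N$. Define
\[
G^k(z,z')=\int(L_z^k-1)(L_{z'}^k-1)\,d\bar Q^k .
\]
Then $\rho_k$ is the trace of $G^k$, and $\urho_k$ is its least eigenvalue on the vectors whose entries sum to zero.
\end{definition}

The matrix $G^k$ annihilates constant vectors. Hence $0\le\urho_k\le\rho_k\le N^2$, and $\urho_k=\rho_k$ if $N=2$. For $\cZ=\{\pm1\}$, a binary sensor that is correct with probability $(1+\eta)/2$ has $\rho=2\eta^2$. A sensor that reveals the output with probability $p$, and is otherwise silent, has $\rho=2p$.

\section{DP Equations and the Degree Law}
\label{sec:res}

\subsection{Controllers of Degree $r$ and Their Information States}

\begin{definition}(Controllers of Degree $r$)\\
A map $P:\cZ^j\to\R^m$ has degree at most $r$ if it is a sum of maps, each depending on at most $r$ coordinates. Let $\cP_r^j$ be the finite set of prescriptions $\Phi\circ P:\cZ^j\to\mathbb A$ obtained from such $P$.

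For $1\le r\le T$, a controller of degree $r$ applies $A_t=f_t(Z_{W_t})$, where $f_t\in\cP_r^{|W_t|}$ is chosen as a function of $Z_{1,t-T}$. The least payoff of such controllers is $J_r$. The least payoff of a fixed input sequence is $J_0$.
\end{definition}

For $\cZ=\{\pm1\}$, this is the usual degree of a multilinear polynomial. We have $J_0\ge J_1\ge\cdots\ge J_T$. Since $\cP_T^j$ contains all maps $\cZ^j\to\mathbb A$ for $j\le T$, the value $J_T$ is that of the centralized POMDP with observation $Z_t$.

The information state has two components. The first is the posterior $\theta_s$ of $X_s$ given $Z_{1,s-1}$ and $A_{1,s-1}$. It satisfies $\theta_1=S_1$ and $\theta_{s+1}={\bf T}_{s+1}[\theta_s,Z_s,A_s]$, where
\begin{equation}
{\bf T}_{s+1}[\theta,z,a](x')=\frac{\sum_{x:h(x)=z}S_{s+1}(x'|x,a)\theta(x)}{\sum_{x:h(x)=z}\theta(x)} .
\label{eq:filter}
\end{equation}
The update is an arbitrary PM when the denominator vanishes.

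The second component is a queue ${\bf f}=(f^1,\ldots,f^{T-1})$, with $f^j\in\cP_r^j$. At stage $s$, the entry $f^j$ is the prescription already chosen for time $s+j-1$, as a function of $Z_{s,s+j-1}$. Given a new prescription $f^T\in\cP_r^T$ and an output $z$, the next queue is
\begin{equation}
({\bf f},f^T)^z=\big(f^2(z,\cdot),\ldots,f^T(z,\cdot)\big).
\label{eq:queue}
\end{equation}

\begin{theorem}(DP Equations)\\
\label{thm:dp}
Let $1\le r\le T$. Put $V_{n+1}=0$ and, for $s=n,\ldots,1$,
\begin{equation}
V_s(\theta,{\bf f})=\min_{f^T\in\cP_r^T}\ \sum_{z\in\cZ}\ \sum_{x:h(x)=z}\theta(x)
\Big\{\ell\big(s,x,f^1(z)\big)+V_{s+1}\big({\bf T}_{s+1}[\theta,z,f^1(z)],({\bf f},f^T)^z\big)\Big\}.
\label{eq:dp}
\end{equation}
Then $J_r=\min_{\bf f}V_1(S_1,{\bf f})$, and the minimizers define an optimal controller of degree $r$. For fixed $r,q,N$, the queue can be stored in $O(T^{r+2})$ bits.
\end{theorem}

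\begin{proof}
The prescriptions for times $1,\ldots,T-1$ are chosen without data and form the initial queue. The prescription for time $s+T-1$ is chosen from $Z_{1,s-1}$. Prescriptions for times after $n$ have no effect. Fixing a coordinate does not increase the degree, so (\ref{eq:queue}) is again a queue.

Given $Z_{1,s-1}$ and the new prescription, the expected cost at time $s$ and the law of the next information state are those in (\ref{eq:dp}). Backward induction shows that $V_s$ is a lower bound on the conditional cost-to-go of every controller of degree $r$. Equality holds for the minimizers.

The real functions of degree at most $r$ on $\cZ^j$, $j\le T$, form a space of dimension at most $d=\sum_{i\le r}\binom Ti(N-1)^i$. Their nonnegativity sets have Vapnik--Chervonenkis dimension at most $d$. By Sauer's lemma \cite{sauer}, there are at most $(N^T+1)^d$ such sets. Thus $|\cP_r^j|\le(N^T+1)^{qd}$, which gives the last statement.
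\end{proof}

\subsection{The Lower Bound for All Team Strategies}

We generate the observations in advance for every possible output. Let $z\mapsto Y_s^k(z)$ be jointly measurable random functions with $Y_s^k(z)\sim Q_z^k$. They are independent over $(k,s)$ and independent of the noise that drives the plant. Setting $Y_s^k=Y_s^k(Z_s)$ reproduces the model, however the values at different $z$ are coupled.

Let $\omega_s$ collect the functions of time $s$ and any auxiliary variables used to construct them. We call $\omega=\omega_{1,n}$ the {\it seed}. By (\ref{eq:g}), a strategy applies the input $A_t=\Phi(F_t(Z_{1,t},\omega))$, where
\[
F_t(z_{1,t},\omega)=\sum_{k=1}^Kg_t^k\Big(\big(Y_s^{(K)}(z_s)\big)_{s\le t-T},\big(Y_s^k(z_s)\big)_{s\in W_t}\Big).
\]

\begin{lemma}(Fixing the Seed)\\
\label{lem:seed}
Let $1\le r\le T$, and let $\gamma$ be a strategy.

(1) Suppose $\widehat F_t(z_{1,t},\omega)$ is measurable and has degree at most $r$ in $z_{W_t}$. Suppose also that
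\begin{equation}
\Prob^\gamma\big\{\Phi(F_t(Z_{1,t},\omega))\ne\Phi(\widehat F_t(Z_{1,t},\omega))\big\}\le\varepsilon,\qquad t=1,\ldots,n.
\label{eq:couple}
\end{equation}
Then $J(\gamma)\ge J_r-n^2\varepsilon$.

(2) If, for each value of the shared data, every $g_t^k$ depends on at most $r$ private observations, then $J(\gamma)\ge J_r$. In particular, $J^*\ge J_T$.
\end{lemma}

\begin{proof}
(1) For fixed $\omega$, the rule $A_t=\Phi(\widehat F_t(Z_{1,t},\omega))$ is a controller of degree $r$. The seed is independent of the plant noise, so the payoff of this rule, averaged over $\omega$, is at least $J_r$. Run the rule and the strategy $\gamma$ with the same seed and plant noise. The trajectories coincide unless one of the events in (\ref{eq:couple}) occurs. This has probability at most $n\varepsilon$, and total costs lie in $[0,n]$.

(2) Take $\widehat F_t=F_t$.
\end{proof}

The next theorem shows that the bound in part (2) remains approximately valid for agents that use all their observations, provided $\sigma_{r+1}$ is small.

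\begin{theorem}(Lower Bound)\\
\label{thm:conv}
There is a constant $C$, depending only on $T,N,q$, such that for every plant, every $K$, all sensors and $0\le r<T$,
\[
J^*\ge J_r-Cn^2\sigma_{r+1}^{1/(6r+9)} .
\]
\end{theorem}

\begin{proof}
See Appendix~\ref{app:conv}.
\end{proof}

\subsection{Strategies That Use $r$ Private Observations}

Each shared vector $Y_s^{(K)}$ is decoded into an estimate $\widehat Z_s$ of $Z_s$. Let $(\widehat\theta_s,\widehat{\bf f}_s)$ be obtained from (\ref{eq:filter}), (\ref{eq:queue}) and the minimizers of Theorem~\ref{thm:dp}, with $\widehat Z$ in place of $Z$. At time $t$, every agent can compute this pair for $s=\min W_t$.

\begin{theorem}(Upper Bound and Compression)\\
\label{thm:ach}
Let $1\le r\le T$.

(1) There are a decoder, sets $D_k\subseteq\{0,\ldots,T-1\}$ of $r$ lags, and a deterministic strategy of the form
\begin{equation}
U_t^k=\gamma_t^k\Big(\widehat\theta_s,\widehat{\bf f}_s,\big(Y^k_{t-i}\big)_{i\in D_k,\,i<t}\Big),\qquad s=\min W_t,
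\label{eq:form}
\end{equation}
such that $J(\gamma)\le J_r+Cn^2e^{-c\usig_r}$. The constants depend only on $T,N,\Phi$.

(2) Suppose $\Phi$ is plurality, and the sensors are identical with $|L_z-1|\le B\urho^{1/2}$ for all $z$. Then (1) also holds when each action must be a single vote, that is, a standard basis vector of $\R^m$. The constants then depend on $B$ as well.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:ach}.
\end{proof}

\subsection{The Team Optimal Payoff and the Number of Agents}

\begin{theorem}(Degree Law)\\
\label{thm:law}
Fix the plant, the cost, the actuator, $n$ and $T$. Let $1\le r\le T$.

(1) Consider a sequence of teams with $\usig_r\to\infty$ and, if $r<T$, with $\sigma_{r+1}\to0$. Then $J^*\to J_r$, and the strategies (\ref{eq:form}) are asymptotically team optimal.

(2) Let $J_r<\bar J<J_{r-1}$ and $B\ge1$. For a sensor with $0<\rho\le B\urho$, let $K(\bar J)$ be the least number of agents, each with this sensor, for which $J^*\le\bar J$. There are constants $c,C>0$, the same for all such sensors, with
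\[
c\rho^{-r}\le K(\bar J)\le C\rho^{-r}.
\]

(3) Statements (1) and (2) also hold for single votes under the hypotheses of Theorem~\ref{thm:ach}.(2), with the constant in those hypotheses held fixed.
\end{theorem}

\begin{proof}
Part (1) follows from Theorems~\ref{thm:conv} and \ref{thm:ach}, together with Lemma~\ref{lem:seed}.(2) when $r=T$.

For (2), suppose $J^*\le\bar J$. Theorem~\ref{thm:conv} with degree $r-1$ gives
\[
Cn^2(K\rho^r)^{1/(6r+3)}\ge J_{r-1}-\bar J,
\]
so $K\ge c\rho^{-r}$. Conversely, Theorem~\ref{thm:ach} gives $J^*\le\bar J$ once $K(\rho/B)^r$ exceeds a constant. Since $\rho\le N^2$, rounding $K$ up to an integer changes only the constant.

For (3), restricting the actions preserves the lower bounds, and Theorem~\ref{thm:ach}.(2) gives the upper bounds.
\end{proof}

For identical, well-conditioned sensors with $K\sim\rho^{-\beta}$ and $\rho\to0$, the limit is therefore a staircase in $\beta$. For noninteger $\beta>0$, it equals $J_{\min(\lfloor\beta\rfloor,T)}$. The case $\beta<1$ follows from Theorem~\ref{thm:conv} and $J^*\le J_0$.

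\begin{remark}(Continuous Actuators)\\
Suppose instead that $\Phi$ clips each coordinate to $[-1,1]$, and that $S_{t+1}$ and $\ell$ are continuous in $a\in[-1,1]^m$. Rounding each clipped coordinate down to a grid gives an actuator of the form (\ref{eq:act}). As the mesh tends to zero, the resulting change in payoff tends to zero uniformly over teams, strategies and controllers. Hence the limit $J^*\to J_r$ in Theorem~\ref{thm:law}.(1) still holds, with $J_r$ an infimum over clipped polynomials of degree at most $r$.
\end{remark}

\subsection{Gaussian Sensors with Fixed Total Information}

At the transition $\sigma_1\asymp1$, even the shared data do not reveal the output. Consider the sensors
\begin{equation}
Y_t^k=\eta_k\bar h(X_t)+\xi_t^k,\qquad \eta_k>0,\qquad \sum_{k=1}^K\eta_k^2=1,
\label{eq:gs}
\end{equation}
where $\bar h:\mathbb X\to\R^l$ is arbitrary and the $\xi_t^k$ are independent standard Gaussian vectors. The pooled observation $\bar Y_t=\sum_k\eta_kY_t^k$ equals $\bar h(X_t)$ plus standard Gaussian noise.

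Let $J_{\rm aff}$ be the infimum of the payoff over the controllers
\begin{equation}
A_t=\Phi\Big(\kappa_{t,0}+\sum_{s\in W_t}\kappa_{t,s}\bar Y_s\Big),
\label{eq:aff}
\end{equation}
where the vector $\kappa_{t,0}$ and the matrices $\kappa_{t,s}$ are measurable functions of $\bar Y_{1,t-T}$. This value does not depend on $K$ or on the $\eta_k$. The team implements (\ref{eq:aff}) exactly by
\begin{equation}
U_t^k=K^{-1}\kappa_{t,0}+\eta_k\sum_{s\in W_t}\kappa_{t,s}Y_s^k .
\label{eq:affk}
\end{equation}

\begin{theorem}(Asymptotic Optimality of Affine Private Strategies)\\
\label{thm:gauss}
For the sensors (\ref{eq:gs}), with $\eta=\max_k\eta_k$,
\[
J_{\rm aff}-Cn^2\eta^{1/12}\le J^*\le J_{\rm aff}.
\]
The constant depends only on $T,q,l$ and $\max_x|\bar h(x)|$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:gauss}.
\end{proof}

\section{Relation to the Common Information and PbP Approaches}
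\label{sec:rel}

With finite observation alphabets and single votes, our model is a finite instance of those in \cite{nmt,cgd}. The DP equations of \cite{nmt} then compute $J^*$ exactly, by minimizing over $K$-tuples of arbitrary prescriptions. In the limit of Theorem~\ref{thm:law}, one prescription of degree $r$ replaces the $K$-tuple.

When $r=T$, the queue can also be dropped. The prescription for time $t$ is obtained by running (\ref{eq:filter}) and an optimal centralized law forward from $\theta_{\min W_t}$, along each possible string $z_{W_t}$. The strategies (\ref{eq:form}) then use one common posterior and the private observations. This is the form that Witsenhausen proposed, with the posterior computed from the decoded outputs.

In a finite model, a team optimum exists and is PbP optimal. So $J^*$ is also the best payoff of a team equilibrium in the sense of \cite{cgd}. Other equilibria can be much worse. With single votes and $K\ge3$, let all agents vote for the same fixed input sequence, whatever they observe. No unilateral change affects the input, so every open-loop payoff is a PbP equilibrium payoff. The degree law therefore cannot be read off from an arbitrary PbP equilibrium.

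\section{Example}
\label{sec:ex}

A team tracks a binary phase from its increments. The outputs $Z_t\in\{\pm1\}$ are independent and uniform, and
\[
M_0=1,\qquad M_t=M_{t-1}Z_t,\qquad X_t=(M_t,Z_t),\qquad \ell=\one\{A_t\ne M_t\}.
\]
Each agent reads $Z_t$ correctly with probability $(1+\eta)/2$, so that $\rho=2\eta^2$. The input $A_t\in\{\pm1\}$ is chosen by majority. By Theorem~\ref{thm:law}, the results below hold both for single votes and for arbitrary real weights.

A controller of degree $r$ knows the phase before $W_t$. It must guess the product of the outputs in $W_t$ by the sign of a polynomial of degree at most $r$. Let $e(T,r)$ be the least error probability of such a guess for $T$ outputs. Then
\[
J_r=\sum_{t=1}^ne\big(\min(t,T),r\big).
\]
We have $e(T,r)=0$ for $r\ge T$. For $0\le r<T$,
\begin{equation}
e(T,r)=2^{-(r+2j+1)}\sum_{i=0}^j\binom{r+2j+1}{i},\qquad j=\Big\lfloor\frac{T-r-1}{2}\Big\rfloor .
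\label{eq:par}
\end{equation}

The lower bound in (\ref{eq:par}) is the argument of \cite{abfr}. Suppose first that $T=r+2j+1$. We may assume that the guessing polynomial $P$ has no zeros. If it errs at fewer than $\sum_{i\le j}\binom Ti$ points, then some nonzero polynomial $u$ of degree at most $j$ vanishes at all of them. Hence
\[
\sum_{z}P(z)u(z)^2z_1\cdots z_T>0 .
\]
This is impossible, because $Pu^2$ has degree less than $T$. If $T=r+2j+2$, apply this bound for each value of $z_T$.

For the upper bound, let $w$ be the number of outputs equal to $-1$. Take a polynomial in $w$ of degree $r$ whose sign is $(-1)^w$ for $j+1\le w\le j+1+r$. It errs exactly at $w=j,j-2,\ldots$ and at $w=j+r+2,j+r+4,\ldots$. The number of such strings is
\[
\sum_{i\le j}\binom{T-1}{i}+\sum_{i\le T-r-j-2}\binom{T-1}{i},
\]
which gives (\ref{eq:par}).

When $r$ increases by one, one of the last two sums loses a term. Thus $J_0>J_1>\cdots>J_T=0$, and every step of the staircase is present. Table~\ref{tab} gives the values for $T=6$.

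\begin{table}[ht]
\caption{Limiting optimal error probability at times $t\ge6$, for $T=6$ and $K\sim\rho^{-\beta}$}
\label{tab}
\centering
\begin{tabular}{c|ccccccc}
\hline
$\beta$ & $(0,1)$ & $(1,2)$ & $(2,3)$ & $(3,4)$ & $(4,5)$ & $(5,6)$ & $(6,\infty)$\\
\hline
Error & $32/64$ & $22/64$ & $12/64$ & $7/64$ & $2/64$ & $1/64$ & $0$\\
\hline
\end{tabular}
\end{table}

In particular, every target $0<\bar J<(n-T+1)2^{-T}$ requires $\Theta(\eta^{-2T})$ agents. With one-step delay, the same target requires $\Theta(\eta^{-2})$ agents.

The exponent also depends on how the input acts on the plant. Change the dynamics to $M_t=M_{t-1}A_{t-1}Z_t$, with $A_0=1$. Then $A_t=Z_t$ has zero cost, so $J_1=0$. Now $O(\eta^{-2})$ agents reach any positive target, even without sharing, because the plant forms the products that the agents cannot form.

\section{Conclusion}

For finite plants driven by threshold tests on a sum of actions, a large team with weak, well-conditioned sensors behaves, away from the transitions, like one controller of bounded degree in the unshared outputs. The degree determines the team optimal payoff, the DP equations, the number of private observations that an agent uses, and the order of the number of agents required.

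We have not determined the limit at the transitions $K\rho^r\asymp1$ for $r\ge2$. There our bounds only place the limit points between $J_r$ and $J_{r-1}$. The bounds also need not match for ill-conditioned sensors, and we do not claim that the exponents in the error terms are optimal.

\section{Appendix}

\subsection{Sums of Functions of Uniformly Weak Observations}

We use the following inequality of Esseen \cite{ess}; see also \cite[Ch.~III]{pet}. For $\lambda>0$, put $\psi_\lambda(x)=\min(1,x^2/\lambda^2)$. Let $\xi_k$ be finitely many independent real random variables, and let $\xi_k'$ be independent copies. Then
\begin{equation}
\sup_{x\in\R}\Prob\Big\{\Big|\sum_k\xi_k-x\Big|\le\lambda\Big\}\le C_0\Big(\sum_k\E\,\psi_\lambda(\xi_k-\xi_k')\Big)^{-1/2},
\label{eq:ess}
\end{equation}
where $C_0$ is an absolute constant. We also put $\psi_0(x)=\one\{x\ne0\}$.

In this subsection, $\cZ$ may be any Borel space. Let $W$ be a set of at most $T$ times, and let $0<\delta\le1$. For each agent $k$ in a finite set, let $\nu^k$ be a PM on $\mathbb Y^k$, and let $e_z^k(y)$ be jointly measurable, with
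\begin{equation}
\int e_z^k\,d\nu^k=0,\qquad |e_z^k|\le\delta,\qquad \int(e_z^k)^2\,d\nu^k\le p_k\le1 .
\label{eq:weak}
\end{equation}
For each $k$ and $s\in W$, draw the following independently:
\begin{itemize}
\item two samples $V_s^k$ and $\widetilde V_s^k$ from $\nu^k$;
\item a coin that shows heads with probability $\delta$;
\item a jointly measurable random function $z\mapsto R_s^k(z)$, with $R_s^k(z)\sim(1+e_z^k/\delta)\nu^k$.
\end{itemize}
Let $\widetilde Y_s^k(z)=R_s^k(z)$ on heads, and $\widetilde Y_s^k(z)=V_s^k$ on tails. Then $\widetilde Y_s^k(z)\sim(1+e_z^k)\nu^k$. For $z\in\cZ^W$, write $\widetilde Y^k(z)=(\widetilde Y_s^k(z_s))_{s\in W}$, and define the vectors $V^k$ and $\widetilde V^k$ similarly. Let $\nu^k_W$ be the law of $V^k$.

\begin{lemma}(Approximation by a Random Polynomial)\\
\label{lem:key}
Let $g^k:(\mathbb Y^k)^W\to\R^m$ be measurable, and let $F(z)=\sum_kg^k(\widetilde Y^k(z))$. For each integer $d\ge0$, there is a random map $\widehat F$ of degree at most $d$, determined by the variables above, such that
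\[
\Prob\Big\{\one\{w_i\cdot F(z)\ge b\}\ne\one\{w_i\cdot\widehat F(z)\ge b\}\Big\}\le C\Big(\delta+\sum_kp_k^{d+1}\Big)^{1/3}
\]
for all $z\in\cZ^W$, $b\in\R$ and $i=1,\ldots,q$. The constant depends only on $T$ and $q$.
\end{lemma}

\begin{proof}
We may project each $g^k$ onto the span of $w_1,\ldots,w_q$. Put $\varepsilon=\delta+\sum_kp_k^{d+1}$ and $M=\varepsilon^{-2/3}$.

{\it Step 1: a scale for each test.} For $\lambda\ge0$, define
\[
M_i(\lambda)=\sum_k\E\,\psi_\lambda\big(w_i\cdot(g^k(V^k)-g^k(\widetilde V^k))\big).
\]
By dominated convergence, $M_i$ is continuous on $[0,\infty)$ and tends to zero at infinity. It is nonincreasing. Let $\lambda_i$ be the least $\lambda\ge0$ with $M_i(\lambda)\le M$. If $\lambda_i>0$, then $M_i(\lambda_i)=M$.

Define the following functions, which depend on $\widetilde V^k$:
\[
\Psi^k(y)=\sum_{i=1}^q\psi_{\lambda_i}\big(w_i\cdot(g^k(y)-g^k(\widetilde V^k))\big),\qquad
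u^k(y)=\big(g^k(y)-g^k(\widetilde V^k)\big)\one\{\Psi^k(y)<1\}.
\]
We have $|w_i\cdot u^k|\le\lambda_i$ for every $i$, so $u^k$ is bounded. Moreover,
\begin{equation}
(w_i\cdot u^k)^2\le\lambda_i^2\Psi^k,\qquad \sum_k\E\,\Psi^k(V^k)\le qM.
\label{eq:k1}
\end{equation}

{\it Step 2: the fluctuations depend little on $z$.} Fix $z$. Let $H_k$ be the event that some coin of agent $k$ shows heads. Then $\Prob(H_k)\le T\delta$, and $\widetilde Y^k(z)=V^k$ outside $H_k$. Given the coins and $\widetilde V^k$, the vector $V^k$ has law $\nu_W^k$, and $\widetilde Y^k(z)$ has density at most $2^T$ with respect to $\nu_W^k$. Hence
\begin{equation}
\sum_k\E\Big[\one_{H_k}\big(\Psi^k(V^k)+\Psi^k(\widetilde Y^k(z))\big)\Big]\le C\delta M.
\label{eq:k2}
\end{equation}
By Markov's inequality, outside an event of probability at most $C\delta M$, both values of $\Psi^k$ are below one for every $k$ for which $H_k$ occurs. Outside this event,
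\begin{equation}
F(z)=F^0+\Gamma(z),\qquad F^0=\sum_kg^k(V^k),\qquad
\Gamma(z)=\sum_k\big[u^k(\widetilde Y^k(z))-u^k(V^k)\big].
\label{eq:k3}
\end{equation}
Given $\widetilde V=(\widetilde V^k)_k$, the terms of $\Gamma(z)$ are independent. Therefore (\ref{eq:k1}) and (\ref{eq:k2}) give
\begin{equation}
\E\,{\rm Var}\big(w_i\cdot\Gamma(z)\,\big|\,\widetilde V\big)\le C\delta M\lambda_i^2 .
\label{eq:k4}
\end{equation}

{\it Step 3: the mean has nearly low degree.} Expanding the density $\prod_{s\in W}(1+e^k_{z_s}(y_s))$ gives
\begin{equation}
\E[\Gamma(z)|\widetilde V]=\sum_{\emptyset\ne D\subseteq W}\mu_D(z),\qquad
\mu_D(z)=\sum_k\int u^k(y)\prod_{s\in D}e^k_{z_s}(y_s)\,\nu_W^k(dy).
\label{eq:mu}
\end{equation}
The map $\mu_D$ depends on $z$ only through $z_D$. Apply the Cauchy--Schwarz inequality to each integral and then to the sum over $k$. By (\ref{eq:weak}) and (\ref{eq:k1}),
\begin{equation}
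\E\big(w_i\cdot\mu_D(z)\big)^2\le qM\lambda_i^2\sum_kp_k^{|D|}.
\label{eq:k5}
\end{equation}
Define
\begin{equation}
\widehat F(z)=F^0+\sum_{1\le|D|\le d}\mu_D(z).
\label{eq:Fhat}
\end{equation}
If $\lambda_i>0$, then (\ref{eq:k3})--(\ref{eq:k5}) and Chebyshev's inequality give
\begin{equation}
\Prob\big\{|w_i\cdot(F(z)-\widehat F(z))|>\lambda_i\big\}\le C\varepsilon M=C\varepsilon^{1/3}.
\label{eq:k6}
\end{equation}
If $\lambda_i=0$, then $w_i\cdot u^k=0$ for every $k$. In that case (\ref{eq:k6}) follows from (\ref{eq:k3}) alone, and it proves the assertion for test $i$.

{\it Step 4: the sum is rarely near the threshold.} Let $\lambda_i>0$. Outside the event in (\ref{eq:k6}), the two tests can disagree only if $|w_i\cdot\widehat F(z)-b|\le\lambda_i$. The $\mu_D$ are determined by $\widetilde V$, which is independent of $F^0$. Apply (\ref{eq:ess}) to $w_i\cdot F^0$, conditionally on $\widetilde V$. The last event then has probability at most $C_0M_i(\lambda_i)^{-1/2}=C_0\varepsilon^{1/3}$.
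\end{proof}

If the $g^k$ depend measurably on a parameter, then so does $\widehat F$. Indeed, $\{\lambda_i\le x\}=\{M_i(x)\le M\}$ for $x\ge0$, and the rest of the construction is explicit.

\subsection{Proof of Theorem~\ref{thm:conv}}
\label{app:conv}

{\it The case $r=0$.} We have $d_H^2(Q_z^k,\bar Q^k)\le\int(L_z^k-1)^2d\bar Q^k\le\rho_k$. Replacing every sensor by $\bar Q^k$ therefore changes the joint observation kernel by at most $\sigma_1^{1/2}$ in total variation. After this replacement, each strategy is a mixture of fixed input sequences. Thus $J^*\ge J_0-n^2\sigma_1^{1/2}$. This proves the assertion if $\sigma_1\le1$, and the assertion is trivial otherwise.

Now let $r\ge1$. If $\sigma_{r+1}=0$, then $\sigma_1=0$ and the preceding case applies. Otherwise put
\[
\delta=\sigma_{r+1}^{1/(2r+3)},\qquad p_k=18\rho_k/\delta^2,\qquad\text{so that}\qquad \sum_kp_k^{r+1}=18^{r+1}\delta .
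\]
We may assume that $18^{r+1}\delta\le1$, since otherwise the assertion holds for a large enough $C$. In particular, $p_k\le1$.

{\it Step 1: splitting a sensor.} Omit the index $k$. Put $\alpha=\delta/3$ and
\[
\mathcal B=\{y:\max_z|L_z(y)-1|>\alpha\}.
\]
Then $\bar Q(\mathcal B)\le\rho/\alpha^2=p/2$. On $\mathcal B$, we have $|L_z-1|\le\alpha^{-1}\sum_{z'}(L_{z'}-1)^2$. Consequently,
\[
Q_z(\mathcal B)\le\rho/\alpha^2+\rho/\alpha\le p .
\]
Let $\nu=\bar Q(\cdot|\mathcal B^c)$ and $c_z=\int L_z\,d\nu\in[1-\alpha,1+\alpha]$. Put $e_z=L_z/c_z-1$ on $\mathcal B^c$, and $e_z=0$ on $\mathcal B$. Then $\int e_z\,d\nu=0$, and
\[
|e_z|\le\frac{2\alpha}{1-\alpha}\le\delta,\qquad
\int e_z^2\,d\nu=\frac{{\rm Var}_\nu(L_z)}{c_z^2}\le\frac{2\rho}{(1-\alpha)^2}\le p .
\]
Thus (\ref{eq:weak}) holds. Since $(1+e_z)\nu=Q_z(\cdot|\mathcal B^c)$, there are PMs $Q_z'$ such that
\[
Q_z=(1-p)(1+e_z)\nu+pQ_z' .
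\]

We construct the seed as follows. Mark each pair $(k,s)$ independently with probability $p_k$. At a marked pair, $Y_s^k(\cdot)$ is a random function with marginals $Q_z^{\prime k}$. At an unmarked pair, it is the function $\widetilde Y_s^k(\cdot)$ constructed before Lemma~\ref{lem:key}.

{\it Step 2: one time and one output string.} Fix a strategy, a time $t$, the old outputs $z_{1,t-T}$ and the old seeds $\omega_{1,t-T}$. Then each $g_t^k$ is a fixed function of the observations of agent $k$ in $W=W_t$. Let $E_k\subseteq W$ be the set of marked times of agent $k$. We have
\begin{equation}
\Prob\{|E_k|>r\text{ for some }k\}\le\binom{T}{r+1}\sum_kp_k^{r+1}\le C\delta .
\label{eq:marks}
\end{equation}
On this event, put $\widehat F_t=0$.

Otherwise, condition on the marks and on the random functions at the marked pairs. For $E\subseteq W$ with $|E|\le r$, let $F_E$ be the contribution to $F_t$ of the agents with $E_k=E$. For each fixed value $\zeta$ of $z_E$, this contribution has the form in Lemma~\ref{lem:key}, with time set $W\setminus E$. Apply the lemma with $d=r-|E|$ to obtain $\widehat F_{E,\zeta}$. Define
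\[
\widehat F_E(z)=\sum_{\zeta\in\cZ^E}\one\{z_E=\zeta\}\widehat F_{E,\zeta}(z_{W\setminus E}),\qquad
\widehat F_t=\sum_{|E|\le r}\widehat F_E .
\]
Then $\widehat F_t$ has degree at most $r$ in $z_W$.

Fix $z\in\cZ^W$ and a test $i$. The pairs $(F_E(z),\widehat F_E(z))$ are conditionally independent over $E$, because they involve disjoint sets of agents. Replace $F_E(z)$ by $\widehat F_E(z)$ for one $E$ at a time. At each replacement, the other terms shift the threshold by an independent amount. The bound in Lemma~\ref{lem:key} is uniform in the threshold. So the conditional probability that test $i$ changes is at most
\[
C\sum_{|E|\le r}\Big(\delta+\sum_{k:E_k=E}p_k^{\,r+1-|E|}\Big)^{1/3}.
\]
Since $\Prob\{E_k=E\}\le p_k^{|E|}$, Jensen's inequality bounds the expectation of this expression by
\[
C\Big(\delta+\sum_kp_k^{r+1}\Big)^{1/3}\le C\delta^{1/3}.
\]

{\it Step 3: the closed loop.} Take a union bound over the $q$ tests and the at most $N^T$ strings $z_W$, and add (\ref{eq:marks}). For each fixed $z_{1,t-T}$ and $\omega_{1,t-T}$, with probability at least $1-C\delta^{1/3}$ we have $\Phi(F_t)=\Phi(\widehat F_t)$ for all $z_W$ simultaneously.

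In the closed loop, $(Z_{1,t-T},\omega_{1,t-T})$ is independent of $\omega_W$. Hence (\ref{eq:couple}) holds with $\varepsilon=C\delta^{1/3}$, however $Z_W$ depends on the seed. Lemma~\ref{lem:seed}.(1) completes the proof. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:ach}}
\label{app:ach}

(1) We may assume that $\usig_r>0$. Agents with $\urho_k=0$ apply the zero action and are omitted below. Use any seed.

{\it Step 1: unbiased estimates.} For $\zeta\in\cZ$, put $\varphi_\zeta(z)=\one\{z=\zeta\}-1/N$. As a vector, $\varphi_\zeta$ has zero sum and norm at most one. Let $a$ be the zero-sum solution of $G^ka=\varphi_\zeta$, and put
\[
\widehat\varphi_\zeta^k(y)=\sum_za_z\big(L_z^k(y)-1\big).
\]
We have $|a|\le1/\urho_k$ and $a\cdot G^ka\le1/\urho_k$. Also, $L_z^k\le N$ and $\sum_z(L_z^k-1)^2\le N^2$. It follows that
\begin{equation}
\int\widehat\varphi_\zeta^k\,dQ_z^k=\varphi_\zeta(z),\qquad
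\int(\widehat\varphi_\zeta^k)^2\,dQ_z^k\le N/\urho_k,\qquad
|\widehat\varphi_\zeta^k|\le N/\urho_k .
\label{eq:unb}
\end{equation}

Let $\widehat Z_s$ maximize $\sum_k\urho_k\widehat\varphi_\zeta^k(Y_s^k)$ over $\zeta$. For a fixed output $z$, this sum has mean $\usig_1\varphi_\zeta(z)$, variance at most $N\usig_1$, and terms bounded by $N$. By Bernstein's inequality, the decoder errs with probability at most $Ce^{-c\usig_1}$. Since $\usig_r\le N^{2r-2}\usig_1$, this is at most $Ce^{-c\usig_r}$.

{\it Step 2: implementing a prescription.} For each $f\in\cP_r^j$ with $j\le T$, fix a map $P$ of degree at most $r$ such that $f=\Phi\circ P$. Adding a small positive multiple of $w_0$ to $P$ preserves $f$ and removes all ties. There are finitely many prescriptions. So there is $\varepsilon_0>0$ such that, for all of them and all $z$, we have $\Phi(v)=f(z)$ whenever $|v-P(z)|\le\varepsilon_0$.

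Write $P=\sum_DP_D$, where $D$ ranges over the $r$-element sets of lags, and $P_D$ depends only on the outputs at those lags in $D$ that occur in the window. Each $P_D$ is a linear combination of products of at most $r$ factors $\varphi_\zeta(z_s)$, at distinct times $s$. Replace each factor by $\widehat\varphi^k_\zeta(Y_s^k)$, and call the result $\widehat P_D^k$.

For a fixed string $z$, the observations $Y_s^k(z_s)$ are independent over $s$. By (\ref{eq:unb}) and $\urho_k\le N^2$,
\[
\E\widehat P_D^k=P_D(z),\qquad \E|\widehat P_D^k|^2\le C\urho_k^{-r},\qquad |\widehat P_D^k|\le C\urho_k^{-r}.
\]
Draw the sets $D_k$ independently and uniformly, once for the whole horizon. To implement $f$, agent $k$ applies
\[
U_t^k=\binom Tr\frac{\urho_k^{\,r}}{\usig_r}\,\widehat P^k_{D_k}.
\]
For fixed $z$, these vectors are independent and their means sum to $P(z)$. They satisfy $|U_t^k|\le C/\usig_r$ and $\sum_k\E|U_t^k|^2\le C/\usig_r$. Bernstein's inequality gives
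\[
\Prob\Big\{\Big|\sum_kU_t^k-P(z)\Big|>\varepsilon_0\Big\}\le Ce^{-c\usig_r}.
\]

{\it Step 3: the closed loop.} Let the agents implement the prescription that the optimal controller of Theorem~\ref{thm:dp} selects from the decoded outputs. Take a union bound over the times, the prescriptions and the strings in a window. Outside an event of probability at most $Cne^{-c\usig_r}$, every decoding and every implementation is correct. The team then has the same trajectory as the optimal controller driven by the same plant noise.

The expected payoff is thus at most $J_r+Cn^2e^{-c\usig_r}$. Some fixed choice of the sets $D_k$ does at least as well, and it gives a strategy of the form (\ref{eq:form}).

(2) The hypothesis gives $|\widehat\varphi_\zeta^k|\le B\sqrt N\,\urho^{-1/2}$, and hence $|\widehat P_D^k|\le C\urho^{-r/2}$. Choose a constant $c_1>0$ so that all coordinates of
\[
v^k=c_1\urho^{\,r/2}\binom Tr\widehat P^k_{D_k}
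\]
are at most $1/(2m)$ in absolute value. Agent $k$ votes for $i$ with probability $1/m+v_i^k-m^{-1}\sum_jv_j^k$.

For fixed $z$, the expected difference between the tallies of $i$ and $j$ is $c_1K\urho^{\,r/2}(P_i(z)-P_j(z))$, where $P_i$ is the $i$th coordinate of $P$. For $i\ne j$, the last factor is bounded away from zero, because ties were removed. By Hoeffding's inequality, all tally differences have the correct sign except with probability at most $Ce^{-cK\urho^r}$. Step 3 applies unchanged, and the random variables used for voting can be fixed together with the sets $D_k$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:gauss}}
\label{app:gauss}

The upper bound follows from (\ref{eq:affk}). For the lower bound, we may assume that $\eta\le1/16$. Put
\[
\delta=\eta^{1/4},\qquad R=\eta^{-1/8},\qquad a_k=\eta_k/\delta,\qquad p_k=a_k^2R^2 .
\]
Then $R\sqrt{a_k}\le\delta\le1/2$ and $\sum_kp_k^2\le\eta^{1/2}$.

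{\it Step 1: turning the pooled observation into an output.} Consider a second team, whose output and sensors are
\[
Z_t=\bar h(X_t)+\sqrt{1-\delta^2}\,\xi_t^0,\qquad Y_t^{\prime k}=a_kZ_t+\xi_t^k,
\]
where the $\xi_t^0$ are further independent standard Gaussian vectors. Give this team common random variables $\zeta_t^k$. They are centered and jointly Gaussian, independent over $t$ and independent of everything else. The covariance of $\zeta_t^j$ and $\zeta_t^k$ is $(\one\{j=k\}-\eta_j\eta_k)I$. This is a valid covariance because $\sum_k\eta_k^2=1$.

Given $X_t$ and the past, the vectors
\[
\delta Y_t^{\prime k}+\sqrt{1-\delta^2}\,\zeta_t^k
\]
are independent Gaussian vectors with means $\eta_k\bar h(X_t)$ and identity covariance. So the second team can reproduce the sensors (\ref{eq:gs}), each agent using only its own observation. Common randomization does not lower the optimal payoff. It therefore suffices to prove the lower bound for deterministic strategies of the second team.

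{\it Step 2: linearizing the likelihood.} Replace $\sqrt{1-\delta^2}$ by $1$ in the definition of $Z_t$. This changes its kernel by at most $C\delta^2$ in total variation, and gives $Z_t$ the same kernel as $\bar Y_t$.

Let $\nu$ be the standard Gaussian PM on $\R^l$, and define
\[
e_z^k(y)=a_k(z\cdot y)\,\one\{|y|\le a_k^{-1/2}\}\,\one\{|z|\le R\}.
\]
These functions satisfy (\ref{eq:weak}). Given $Z_t=z$, the observation $Y_t^{\prime k}$ has density $L(y)=\exp(a_kz\cdot y-a_k^2|z|^2/2)$ with respect to $\nu$. For $|z|\le R$,
\begin{align*}
\int\big(L-1-a_kz\cdot y\big)^2d\nu&=e^{a_k^2|z|^2}-1-a_k^2|z|^2\le p_k^2,\\
\int\big(a_kz\cdot y-e_z^k\big)^2d\nu&\le a_k^4R^2\int|y|^6d\nu\le Cp_k^2 .
\end{align*}
Since $1+e_z^k\ge1/2$, it follows that $d_H^2(L\nu,(1+e_z^k)\nu)\le Cp_k^2$. Also, $\Prob\{|Z_t|>R\,|\,X_t\}\le CR^{-2}=C\eta^{1/4}$. We may therefore replace the sensors by $(1+e_z^k)\nu$. The two replacements together change every payoff by at most $Cn^2\eta^{1/4}$.

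{\it Step 3: fixing the seed.} Use the seed constructed before Lemma~\ref{lem:key}. For each $t$, and each value of the old outputs and old seeds, apply that lemma with $d=1$. By (\ref{eq:mu}) and (\ref{eq:Fhat}), the resulting map is affine in $z_{W_t}$ on the set where all $|z_s|\le R$, $s\in W_t$. Let $\widehat F_t$ be its affine extension. For each $z_{W_t}$ in this set, $\Phi(F_t)$ and $\Phi(\widehat F_t)$ differ with probability at most $C\eta^{1/12}$.

Given the whole seed and $Z_{1,s-1}$, the density of $Z_s$ is a mixture of Gaussian densities with means $\bar h(x)$. It is bounded by the integrable function
\[
\bar\varphi(z)=(2\pi)^{-l/2}\sup\big\{e^{-|z-v|^2/2}:|v|\le\max_x|\bar h(x)|\big\}.
\]
Hence, given the seed and $Z_{1,t-T}$, the density of $Z_{W_t}$ is at most $\prod_{s\in W_t}\bar\varphi(z_s)$. As before, $(Z_{1,t-T},\omega_{1,t-T})$ is independent of $\omega_{W_t}$. Fubini's theorem now gives (\ref{eq:couple}) with
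\[
\varepsilon=C\eta^{1/12}+CTR^{-2}\le C\eta^{1/12}.
\]
For each fixed seed, $\Phi(\widehat F_t)$ is a controller of the form (\ref{eq:aff}). The proof of Lemma~\ref{lem:seed}.(1), with $J_{\rm aff}$ in place of $J_r$, gives the lower bound. \hfill$\square$

\end{document}
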